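# Learning Large-Scale MTP₂ Gaussian Graphical Models without Bridges: Soft-Bridge Decomposition and Nearly Linear Time on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized maximum likelihood estimation of Gaussian graphical models that are multivariate totally positive of order two (MTP₂). Wang, Ying and Palomar showed that this problem splits across the bridges of the thresholded sample covariance graph. We prove a decomposition theorem for every graph: estimators fitted separately on overlapping blocks can be combined by an explicit formula, and the loss in likelihood is at most a weighted Dirichlet energy of the overlap. Applying it recursively, we compute the $p$-dimensional estimator to accuracy $\varepsilon$ in $p\,\mathrm{polylog}(p/\varepsilon)$ operations whenever the thresholded graph has bounded degree, excludes a fixed minor, and has correlations bounded away from one. This covers planar graphs of treewidth $\sqrt p$, needs no bound on the condition number, and is asymptotically cheaper than one nested dissection factorization. The result extends to the graphical lasso on a prescribed graph when the solution has bounded entries.

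## 1 Introduction

A Gaussian graphical model (GGM) records conditional independence through the zeros of a precision matrix. Its standard estimator is the graphical lasso, a penalized log-determinant program [2]. When the variables are positively dependent, it is natural to require non-positive off-diagonal entries as well. This gives the MTP₂ models [3, 4], which include many lattice models of spatial statistics [5] and the generalized Laplacians of graph signal processing [6].

At large scale one would like to fit small pieces separately and assemble the answers. Wang, Ying and Palomar [1] showed that this can be done exactly when the pieces are joined by bridges. A pixel grid or a triangulated map has no bridges, however, and a balanced cut may need about $\sqrt p$ edges. For graphs without bridges, [1] proposes a warm start and gives no guarantee.

We show that the cost of a decomposition is controlled by the electrical conductance between the two sides, which can be far smaller than any cut. Our contributions are the following.

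- We give an explicit formula for combining estimators on overlapping blocks of any graph. Its error bound depends only on the data and the overlap weights.
- We construct, in nearly linear time, a hierarchy of *soft bridges* along which this formula loses little.
- We obtain a nearly linear-time, high-accuracy algorithm for bounded-degree planar and minor-free graphs. To our knowledge, no such bound was known without restricting the treewidth or the condition number.

### 1.1 Notation and Organization

For a matrix $A$, $A_U$ is a principal submatrix and $\|A\|$ is the spectral norm. Matrices indexed by a subset are padded with zeros when needed. The entrywise product is $\circ$, and $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$. Let $G=(V,E)$ have $p\ge2$ vertices and degrees at most $d\ge1$.

- **Energy.** For $u:U\to\mathbb R$, $\mathcal D(u)=\sum(u_i-u_j)^2$, summed over the edges of the induced subgraph $G[U]$.
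- **Spectral width.** With $\lambda_2$ the second smallest eigenvalue of the unweighted Laplacian,
$$w=\max\Big\{1,\ \max_{U\subseteq V,\ |U|\ge2}|U|\,\lambda_2(G[U])\Big\}.$$

We count real arithmetic operations, including square roots and random draws. The notation $\widetilde O$ hides powers of $\log(p/\delta\varepsilon)$, with $\delta$ defined below.

Section 2 states the problem and reviews earlier work. Section 3 presents the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Problem Formulation and Related Works

### 2.1 Problem Formulation

Let $S$ be a sample covariance matrix and $\Lambda\ge0$ a symmetric matrix of penalties. After rescaling the variables, $S_{ii}=1$. Let $\mathcal M^p$ be the set of positive definite matrices with non-positive off-diagonal entries. The problem is
$$\min_{\Theta\in\mathcal M^p}\ f(\Theta):=-\log\det\Theta+\langle S,\Theta\rangle+\sum_{i\ne j}\Lambda_{ij}|\Theta_{ij}|.\tag{1}$$
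For $i\neq j$ put $T_{ij}=\max\{S_{ij}-\Lambda_{ij},0\}$. The *thresholded graph* $G$ has an edge wherever $T_{ij}>0$. A known spatial graph can be imposed by setting $\Lambda_{ij}=1$ on its non-edges. The input to our algorithm is the list of nonzero $T_{ij}$.

**Assumption 2.1.** For some $\delta\in(0,1]$, every $T_{ij}\le1-\delta$.

This quantifies the existence condition used in [1]. It holds automatically if all penalties are at least $\delta$. We write $\Theta^\star$ for the minimizer of (1), and $\widehat\Theta^U$ for the minimizer of the same problem with data $S_U,\Lambda_U$.

### 2.2 Related Works

General solvers for (1) use block coordinate descent [3, 6] or projected Newton-like steps [7] and work with dense $p\times p$ matrices. The linear rate known for proximal gradient descent on the graphical lasso deteriorates with the condition number [8]. Exact reductions are available for connected components and forests [9] and for bridges [1].

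Chordal embedding methods exploit sparsity [10], and the linear-time result of [11] assumes a sparse Cholesky factorization. On a planar grid, one nested dissection factorization costs $\Theta(p^{3/2})$, or $O(p^{\omega/2})$ with matrix multiplication exponent $\omega>2$ [12]. Semidefinite programs of treewidth $\tau$ can be solved in about $p\tau^{2\omega+1/2}$ operations [13], but planar graphs can have $\tau\asymp\sqrt p$.

Other methods change the estimator, for example by spectral sparsification [14]. The closest to our decomposition is that of Meng, Wei, Wiesel and Hero [15], who concatenate rows of estimators fitted on overlapping neighbourhoods. Their guarantees are statistical. Ours are deterministic and compare directly with the optimizer of (1).

Our proofs borrow several ideas. The combination formula is modelled on IMS localization [16], and the use of slowly varying cutoffs in two dimensions goes back to Mermin–Wagner arguments [17]. The width $w$ is a form of the Poincaré profile [18], and Lemma B.1 uses Maz'ya's truncation [19]. The auxiliary linear algebra combines Combes–Thomas conjugation [20], hierarchical matrices [21], restricted additive Schwarz methods [22] and randomized range finding [23]. The refinement step is a proximal Newton method [24, 25] with randomized coordinate descent [26].

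## 3 Proposed Methods

### 3.1 Soft Bridges and Soft-Bridge Decomposition

A *soft bridge* on $U\subseteq V$ is a function $\phi:U\to[0,1]$ that takes both values $0$ and $1$. Its *blocks* are the overlapping sets
$$U_1=\{\phi<1\},\qquad U_2=\{\phi>0\}.$$
The indicator of one side of an ordinary bridge is a soft bridge of energy $1$. On a square grid, a linear ramp across the middle third has energy about $3$, whatever the size of the grid.

A *soft-bridge decomposition* is a binary tree of blocks with root $V$ and singleton leaves, in which each internal block $U$ is split by a soft bridge $\phi_U$. Let $N_i$ be the number of blocks containing vertex $i$.

**Proposition 3.1.** For every graph, with probability at least $1-p^{-2}$, one can construct in $\widetilde O(dp)$ operations a soft-bridge decomposition of depth $O(\log^2p)$ with
$$\max_U\mathcal D(\phi_U)=O(w\log^5p),\qquad\sum_iN_i^2=O(p\log^4p).$$

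The construction needs neither the value of $w$ nor a drawing of the graph.

### 3.2 Main Results

**Theorem 3.2 (Decomposition).** Suppose Assumption 2.1 holds. Let $V_1,\dots,V_K$ cover $V$. Let $\chi_k:V\to[0,1]$ vanish outside $V_k$ and satisfy $\sum_k\chi_k(i)^2=1$ for all $i$. With $X_k=\mathrm{diag}(\chi_k)$, define
$$\widetilde\Theta=\sum_kX_k\,\widehat\Theta^{V_k}X_k.\tag{2}$$
Then $\widetilde\Theta\in\mathcal M^p$ is supported on $G$, all diagonal entries of $\widetilde\Theta^{-1}$ are at most one, and
$$f(\widetilde\Theta)-f(\Theta^\star)\le2\sum_{\{i,j\}\in E}\frac{T_{ij}^2}{1-T_{ij}^2}\sum_k\big(\chi_k(i)-\chi_k(j)\big)^2.\tag{3}$$

**Comments.** For a soft bridge we use the weights
$$\chi_1=\frac{1-\phi^2}{1+\phi^2},\qquad\chi_2=\frac{2\phi}{1+\phi^2}.\tag{4}$$
The map $\phi\mapsto(\chi_1,\chi_2)$ is 2-Lipschitz, so the loss is at most $8\mathcal D(\phi)/\delta$. This is the total loss over all variables. By Lemma B.1, every problem splits into two sub-problems, each omitting a constant fraction of the variables, at a loss of $O(w/\delta)$. For planar graphs this is $O(d/\delta)$, independent of $p$.

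**Theorem 3.3 (Algorithm).** Suppose Assumption 2.1 holds and $0<\varepsilon\le1/4$. There is a randomized algorithm that, with probability at least $1-1/p$, uses
$$\widetilde O\big(p\,d^3w^3\delta^{-5}\big)$$
operations and returns $\Theta\in\mathcal M^p$, supported on $G$, with
$$f(\Theta)\le f(\Theta^\star)+\varepsilon,\qquad\big\|(\Theta^\star)^{-1/2}\,\Theta\,(\Theta^\star)^{-1/2}-I\big\|_F\le2\sqrt\varepsilon.$$

**The role of MTP₂ constraints.** Total positivity enters only through Lemma A.1. The explicit value at a bridge, $T_{ij}/(1-T_{ij}^2)$, bounds $|\Theta_{ij}|$ for every pair in every sub-problem. Both the support and the size of the entries are therefore controlled by the data. Appendix D treats the graphical lasso when this information is supplied.

**Proposed solving framework.** Construct the decomposition and assign the value $1$ to each leaf. Then, at each block from the leaves upward:

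1. Combine the solutions of its two children by (2) and (4).
2. Remove the remaining error by damped Newton steps.

From a cold start the objective gap can be of order $p$, and the standard bounds on the number of Newton steps are powers of $p$. Theorem 3.2 leaves a gap of $\widetilde O(w/\delta)$, so that many steps suffice. The same soft bridges give a sparse factorization of the approximate inverse, which makes each step cheap.

### 3.3 Connection to Existing Research

An $m$-vertex graph of maximum degree $d$ has $\lambda_2\le8d/m$ if it is planar [27], and $\lambda_2=O(dh^6\log h/m)$ if it has no $K_h$ minor [28]. Both classes are closed under taking subgraphs, so Theorem 3.3 gives the following.

**Corollary 3.4.** If $G$ is planar, or excludes any fixed minor, then (1) can be solved to accuracy $\varepsilon$ in $\widetilde O(p\,d^6\delta^{-5})$ operations.

These instances need not be well conditioned. Each entry of $(\Theta^\star)^{-1}$ is at least the product of $T$ along any path between its indices [4]. If $G$ contains a balanced binary tree on half of its vertices with $T_{ij}=1-\delta$, the condition number is at least $\frac p2(1-\delta)^{2\log_2p}$. This is close to linear in $p$ for small fixed $\delta$.

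The exact reduction of [1] can be applied first, so that $d$, $w$ and $\delta$ are measured after deleting all bridges. Its formula adds a fixed matrix to the block solutions. Since $\|(\Theta^\star)^{-1}\|\le p$, it suffices to compute those solutions to entrywise error $\varepsilon/\mathrm{poly}(p)$.

One may also skip the Newton steps and use any existing solver on small independent blocks, as in [1].

**Corollary 3.5.** For every $s\ge1$ there are blocks of at most $s$ vertices, of total size $\widetilde O(p)$, and weights for which (2) has objective gap $\widetilde O(wp/\delta s)$.

*Proof.* Stop the decomposition at blocks of size at most $s$, and multiply the weights (4) along each branch. The inner sum in (3) equals $2-2\sum_k\chi_k(i)\chi_k(j)$. Splitting $U$ changes it only on edges inside $U$, and raises it by at most $4(\phi_U(i)-\phi_U(j))^2$. At most $\sum_iN_i/s=\widetilde O(p/s)$ blocks are split. ∎

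## 4 Conclusions and Discussions

The MTP₂ estimator decomposes approximately along any overlap of small energy. On bounded-degree minor-free graphs such overlaps exist at every scale, and they lead to a nearly linear-time algorithm.

The running time is an asymptotic result. Its logarithmic factors are large, we do not analyse rounding errors, and we report no experiments. It excludes the cost of forming and thresholding $S$. The method gives no speed-up on expanders, where $w\asymp p$. We leave open whether the dependence on the degree can be removed and the dependence on $1/\delta$ made logarithmic.

# Appendix

Throughout, $\Sigma$ denotes $\Theta^{-1}$, with matching decorations.

## A Proof of Theorem 3.2

### A.1 Definitions and Important Properties

**Lemma A.1.** For every $U$, the minimizer $\Theta=\widehat\Theta^U$ exists, is unique, and satisfies $-b_{ij}\le\Theta_{ij}\le0$ for $i\neq j$, where $b_{ij}=T_{ij}/(1-T_{ij}^2)$.

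*Proof.* Since $\mathbf 1^\top\Theta\mathbf 1\ge0$, the last two terms of (1) sum to at least $\operatorname{tr}\Theta+(1-\delta)\sum_{i\ne j}\Theta_{ij}\ge\delta\operatorname{tr}\Theta$. Sublevel sets are therefore compact, and strict convexity gives uniqueness.

Suppose $\Theta_{ij}<0$. Stationarity gives $\Sigma_{ii}=\Sigma_{jj}=1$ and $\Sigma_{ij}=S_{ij}-\Lambda_{ij}$. Inverses of M-matrices are nonnegative, so $\Sigma_{ij}=T_{ij}$. With $W=U\setminus\{i,j\}$, the Schur complement formula for $(\Sigma_{\{i,j\}})^{-1}$ gives
$$-b_{ij}=\Theta_{ij}-\Theta_{iW}(\Theta_W)^{-1}\Theta_{Wj}\le\Theta_{ij}.\qquad∎$$

We may thus restrict $\Theta_{ij}$ to $I_{ij}=[-b_{ij},0]$ and write the problem as
$$\min_{\Theta\succ0}\ -\log\det\Theta+\Psi(\Theta),\qquad\Psi(\Theta)=\sum_{i,j}\psi_{ij}(\Theta_{ij}).\tag{5}$$
Here $\psi_{ii}(x)=x$. For $i\ne j$, $\psi_{ij}(x)=S_{ij}x+\Lambda_{ij}|x|$ on $I_{ij}$ and $+\infty$ elsewhere. Put $c_{ij}=-\min\psi_{ij}$, which equals $T_{ij}^2/(1-T_{ij}^2)$. From now on we use only the following properties, which hold with $b=1/\delta$.

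**(P)** We have $b\ge1$, $0\in I_{ij}\subseteq[-b,b]$, and $I_{ij}=\{0\}$ on non-edges. Each $\psi_{ij}$ is 3-Lipschitz on $I_{ij}$, and $c_{ij}\le b$.

We record four facts.

**(a) Optimality.** At the minimizer of any sub-problem, $\Sigma_{ij}\in\partial\psi_{ij}(\Theta_{ij})$. In particular $\Sigma_{ii}=1$. The subgradient inequality at $0$ gives $-\Theta_{ij}\Sigma_{ij}\le-\psi_{ij}(\Theta_{ij})\le c_{ij}$ for $i\neq j$.

**(b) Row sums.** Every row of $\Theta\circ\Sigma$ sums to one. Hence, for feasible $\Theta$ and any vector $u$,
$$u^\top(\Theta\circ\Sigma)u=\|u\|^2-\sum_{\{i,j\}\in E}\Theta_{ij}\Sigma_{ij}(u_i-u_j)^2,\tag{6}$$
$$\Theta_{ii}\Sigma_{ii}\le1+db\max_j\Sigma_{jj}.\tag{7}$$

**(c) Operator Jensen inequality.** For any positive definite matrices $\Theta^k$ on $V_k$, the matrix $\sum_kX_k\Theta^kX_k$ is positive definite and
$$\Big(\sum_kX_k\Theta^kX_k\Big)^{-1}\preceq\sum_kX_k\Sigma^kX_k.\tag{8}$$
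To see this, conjugate $\begin{pmatrix}\Theta^k&I\\I&\Sigma^k\end{pmatrix}\succeq0$ by $X_k\oplus X_k$ and sum. The off-diagonal block becomes $I$, and a Schur complement gives (8).

**(d) Expansion.** Put $\|\Delta\|_\Theta=\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F$ and $\ell_\Theta(\Delta)=\Psi(\Theta+\Delta)-\Psi(\Theta)-\langle\Sigma,\Delta\rangle$. If $\Theta$ and $\Theta+\Delta$ are feasible and $\rho=\|\Delta\|_\Theta$, then
$$\frac{\rho^2}{2+2\rho}\le f(\Theta+\Delta)-f(\Theta)-\ell_\Theta(\Delta)\le\rho^2,\tag{9}$$
where the upper bound requires $\rho\le1/2$. Indeed, the middle expression sums $x-\log(1+x)$ over the eigenvalues $x$ of $\Sigma^{1/2}\Delta\Sigma^{1/2}$. Each term is at least $x^2/(2+2|x|)$, and at most $x^2$ if $|x|\le1/2$.

At a minimizer $\widehat\Theta$ we have $\ell_{\widehat\Theta}\ge0$ by (a). So (9) gives
$$f(\Theta)-f(\widehat\Theta)\le\varepsilon\le\tfrac14\quad\Longrightarrow\quad\|\Theta-\widehat\Theta\|_{\widehat\Theta}\le2\sqrt\varepsilon.\tag{10}$$

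### A.2 Proof of Theorem 3.2

Write $\Theta^k=\widehat\Theta^{V_k}$, and set
$$a^k_{ij}=\chi_k(i)\chi_k(j),\qquad\gamma_{ij}=\sum_k(\chi_k(i)-\chi_k(j))^2,\qquad\Gamma=\sum_{\{i,j\}\in E}c_{ij}\gamma_{ij}.$$
Since $\sum_ka^k_{ij}=1-\gamma_{ij}/2$, the entry $\widetilde\Theta_{ij}$ is a convex combination of the $\Theta^k_{ij}$ and $0$. Together with (8), this proves feasibility and the variance bound.

By convexity, $\psi_{ij}(0)=0$, and the subgradient inequality from (a),
$$\psi_{ij}(\widetilde\Theta_{ij})\le\sum_ka^k_{ij}\psi_{ij}(\Theta^k_{ij})\le\sum_ka^k_{ij}\Big[\psi_{ij}(\Theta^\star_{ij})+\Sigma^k_{ij}\Theta^k_{ij}-\Sigma^k_{ij}\Theta^\star_{ij}\Big].$$
We sum the three terms over ordered pairs $(i,j)$.

- The first gives $\Psi(\Theta^\star)-\sum_{\{i,j\}\in E}\gamma_{ij}\psi_{ij}(\Theta^\star_{ij})\le\Psi(\Theta^\star)+\Gamma$.
- The second gives $\sum_k\chi_k^\top(\Theta^k\circ\Sigma^k)\chi_k\le p+\Gamma$, by (6) and (a).
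- The third gives $-\langle\Theta^\star,\sum_kX_k\Sigma^kX_k\rangle\le-\operatorname{tr}(\Theta^\star\widetilde\Sigma)$, by (8).

Finally, $\operatorname{tr}(\Theta^\star\widetilde\Sigma)-p\ge\log\det\Theta^\star-\log\det\widetilde\Theta$. Combining these inequalities yields $f(\widetilde\Theta)\le f(\Theta^\star)+2\Gamma$. ∎

## B Proof of Proposition 3.1

Fix $U$ with $m=|U|\ge2$. In this section, high probability means at least $1-p^{-C}$ for any prescribed constant $C$.

**Lemma B.1.** There is $\phi^\circ:U\to[0,1]$ with $\mathcal D(\phi^\circ)\le64w$ that equals $1$ on at least $m/32$ vertices and $0$ on at least $m/4$ vertices.

*Proof.* Put $\lambda=2w/m$ and let $W\subseteq U$ have $|W|\ge\max\{2,m/2\}$. Subtract a median from a second Laplacian eigenvector of $G[W]$, and take the positive or negative part. This gives a nonzero $x\ge0$ on $W$ with $|\operatorname{supp}x|\le m/2$ and $\mathcal D(x)\le\lambda\|x\|^2$.

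For $k\in\mathbb Z$ let $n_k=|\{x\ge2^k\}|$ and $\zeta_k=\mathrm{clip}(2^{-k}x-1)$. Put $\sigma=\sum_k4^kn_{k+1}$. Then $\sum_k4^kn_k=4\sigma$ and $\|x\|^2\le16\sigma$. Also $\sum_k4^k\mathcal D(\zeta_k)\le\mathcal D(x)$, because $\sum_k2^k|\zeta_k(i)-\zeta_k(j)|=|x_i-x_j|$. Therefore
$$\sum_k4^k\Big(\frac{\mathcal D(\zeta_k)}{4\lambda}+n_k\Big)\le8\sum_k4^kn_{k+1}.$$
Hence some $\zeta=\zeta_k$ has a nonempty set $J=\{\zeta=1\}$ with
$$|\operatorname{supp}\zeta|\le\min\{8|J|,m/2\},\qquad\mathcal D(\zeta)\le32\lambda|J|.$$

Start from $W=U$. Repeatedly choose such a $\zeta$ and delete $J$ from $W$, stopping once at least $m/32$ vertices have been deleted. Let $\phi^\circ$ be the pointwise maximum of the chosen functions. Its support has size at most $8m/32+m/2=3m/4$.

Consider an edge with $\phi^\circ_i>\phi^\circ_j$. The vertex $j$ was never deleted. So the function $\zeta$ attaining $\phi^\circ_i$ is defined at both ends, and $\phi^\circ_i-\phi^\circ_j\le\zeta(i)-\zeta(j)$. Thus $\mathcal D(\phi^\circ)\le32\lambda m=64w$. ∎

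To compute a comparable function we use the solver of [29]. For a positive definite, symmetric diagonally dominant matrix $A$ with $z$ nonzeros, it approximates $A^{-1}y$ to relative $A$-norm error $\xi$ in expected time $z\log^{O(1)}z\cdot\log(1/\xi)$. Restarting long runs makes this time bound hold with high probability, up to a logarithm.

**Lemma B.2.** Let $h=1+\lfloor\log_2p\rfloor$ and $\alpha=1/(2048h)$. One can find $\phi:U\to[0,1]$ that takes each of the values $0$ and $1$ on at least $\alpha m$ vertices. With high probability this takes $\widetilde O(dm)$ operations and $\mathcal D(\phi)=O(wh)$.

*Proof.* Let $L$ be the Laplacian of $G[U]$ and $K=(L+I/m)^{-1}$, which is entrywise nonnegative.

*Step 1.* We claim that for each $i$, at least $m/64$ vertices $j$ satisfy
$$\|K(e_i-e_j)\|_1\ge m/(10^4w).\tag{11}$$
Otherwise, remove those vertices from $\{\phi^\circ=1\}$ and $\{\phi^\circ=0\}$. The remaining sets $A$ and $B$ each have more than $m/64$ elements. For $y=\mathbf 1_A/|A|-\mathbf 1_B/|B|$, Cauchy–Schwarz gives the contradiction
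$$1=(y^\top\phi^\circ)^2\le65w\;y^\top Ky\le65w\,\|y\|_\infty\|Ky\|_1\le65w\cdot\frac{64}m\cdot\frac{2m}{10^4w}<1.$$

*Step 2.* If $|v|_{(k)}$ is the $k$-th largest magnitude in $v$, then $\|v\|_1\le\sum k|v|_{(k)}$ over the powers of two $k\le m$. By (11), there is one such $k$ for which at least $m^2/(64h)$ ordered pairs $(i,j)$ have
$$|K(e_i-e_j)|_{(k)}\ge\theta:=m/(10^4wkh).$$
Sample $Q\subseteq U$ at rate $1/(2k)$ and put $x=K\mathbf 1_Q$.

View $Q$ as a sample at rate $1/k$, thinned by fair coins. For each of the pairs above, the first sample contains a coordinate of magnitude at least $\theta$ with probability at least $1-1/e$. Given all other coins, one outcome of that coordinate's coin makes $|x_i-x_j|\ge\theta/2$. Markov's inequality gives $|Q|\le10m/k$ with probability at least $0.95$. Both events therefore hold with probability at least $1/4$.

Averaging over pairs, with probability at least $1/(512h)$ we have $|Q|\le10m/k$ and more than $4\alpha m^2$ ordered pairs with $|x_i-x_j|\ge\theta/2$.

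*Step 3.* Let $t_0$ and $t_1$ be the $\lceil\alpha m\rceil$-th smallest and largest entries of $x$. Fewer than $4\alpha m^2$ ordered pairs have a value outside $[t_0,t_1]$. On the event of Step 2, it follows that $t_1-t_0\ge\theta/2$. Put $\phi=\mathrm{clip}((x-t_0)/(t_1-t_0))$. Since $Lx=\mathbf 1_Q-x/m\le\mathbf 1_Q$,
$$\mathcal D(\phi)\le\frac{\phi^\top Lx}{t_1-t_0}\le\frac{2|Q|}\theta=O(wh).$$
Because $w\le p^2$, we have $\theta\ge p^{-O(1)}$. Computing $x$ to inverse polynomial accuracy changes $t_1-t_0$ by at most $\theta/4$ and the bound on the numerator by at most $1\le|Q|$.

Try every $k$ independently $O(h^2)$ times, discard trials with $t_1=t_0$, and keep the function of least energy. Include the indicator of an arbitrary half of $U$ as a candidate, so that the output is always balanced. ∎

**Proof of Proposition 3.1.** Let $H=\lceil\alpha^{-1}\ln p\rceil$. At a block $U$, take $\phi$ from Lemma B.2, draw $t$ uniformly from $\{0,\dots,H-1\}$, and set $\phi_U=\mathrm{clip}(H\phi-t)$. Its energy is at most $H^2\mathcal D(\phi)=O(w\log^5p)$. Each child has at most $(1-\alpha)|U|$ vertices, so the depth is at most $H$.

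A given vertex enters both children with probability at most $1/H$. Let $Z_s$ count the blocks at depth $s$ containing $i$. Then $Z_{s+1}\le Z_s+B_s$, where $0\le B_s\le Z_s$ and the conditional mean of $B_s$ is at most $Z_s/H$. Hence
$$\mathbb EZ_{s+1}^2\le(1+3/H)\,\mathbb EZ_s^2,\qquad\text{so}\qquad\mathbb EN_i^2\le e^3(H+1)^2.$$
Restart whenever the running value of $\sum_iN_i^2$ exceeds $2e^3(H+1)^2p$. Each attempt costs $\widetilde O(dp)$ and completes with probability at least $1/2$. Thus $O(\log p)$ attempts suffice with high probability. ∎

## C Proof of Theorem 3.3

Fix a decomposition from Proposition 3.1, of depth at most $H$. Let $N_i(U)$ count the blocks containing $i$ in the subtree rooted at $U$. Put $M=2pb/\varepsilon$. High probability now means at least $1-M^{-C}$ for any prescribed constant $C$.

Let $\mathcal K$ be the box of symmetric matrices on $U$ with $\Theta_{ij}\in I_{ij}$ for $i\ne j$ and $0\le\Theta_{ii}\le4db$. Call $\Theta$ *admissible* if
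$$\Theta\in\mathcal K,\qquad\Theta\succ0,\qquad\max_i\Sigma_{ii}\le11.$$
An admissible matrix has $\|\Theta\|\le\kappa:=5db$ and $\|\Sigma\|\le11p$, and its principal submatrices are admissible. By (a) and (7), each $\widehat\Theta^U$ is admissible.

### C.1 The Inverse across a Soft Bridge

**Lemma C.1.** Let $\Theta$ be admissible on $U$ and let $\phi$ be a soft bridge. Let $D_1,D_2$ be the coordinate projections onto $\{\phi\le1/2\}$ and $\{\phi>1/2\}$. For every $a>0$, the matrix
$$\Sigma-D_1(\Theta_{U_1})^{-1}-D_2(\Theta_{U_2})^{-1}$$
is within $4\kappa(11p)^2e^{-a}$, in spectral norm, of a matrix of rank $O(a^2b\,\mathcal D(\phi))$.

*Proof.* Let $u=-2a\phi$ and $Y=\mathrm{diag}(u)$. The matrix $e^Y\Theta e^{-Y}$ has entries $\Theta_{ij}e^{u_i-u_j}$. Write
$$e^Y\Theta e^{-Y}=\Theta+(Y\Theta-\Theta Y)+B+B',$$
where $B$ holds the Taylor remainders on edges with $|u_i-u_j|\le1$, and $B'$ holds the others. We bound the three perturbations.

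- With $N=\Sigma^{1/2}Y\Theta^{1/2}$, we have $\Sigma^{1/2}(Y\Theta-\Theta Y)\Sigma^{1/2}=N-N^\top$. By (6), its squared Frobenius norm is $2u^\top(\Theta\circ\Sigma)u-2\|u\|^2\le22b\,\mathcal D(u)$.
- We have $|B_{ij}|\le b(u_i-u_j)^2$, and $\Sigma^{1/2}e_ie_j^\top\Sigma^{1/2}$ has nuclear norm at most $11$. So $\Sigma^{1/2}B\Sigma^{1/2}$ has nuclear norm at most $22b\,\mathcal D(u)$.
- At most $\mathcal D(u)$ edges contribute to $B'$, so its rank is at most $2\mathcal D(u)$.

Separate the singular values above $1/4$ in the first two terms. This gives
$$\Sigma^{1/2}e^Y\Theta e^{-Y}\Sigma^{1/2}=I+F+F',\qquad\|F\|\le\tfrac12,\qquad\operatorname{rank}F'\le r_0:=442\,b\,\mathcal D(u).$$
After inversion, $e^Y\Sigma e^{-Y}$ differs by rank at most $r_0$ from $\Sigma^{1/2}(I+F)^{-1}\Sigma^{1/2}$, whose norm is at most $2\|\Sigma\|$.

On $A=\{\phi\le1/2\}$ we have $u\ge-a$, and on $J=\{\phi=1\}$ we have $u=-2a$. Undoing the conjugation shows that $\Sigma_{AJ}$ is within $2\|\Sigma\|e^{-a}$ of a matrix of rank at most $r_0$. The block inversion formula gives
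$$D_1\big(\Sigma-(\Theta_{U_1})^{-1}\big)=\Sigma_{AJ}(\Sigma_J)^{-1}\Sigma_{JU},$$
and $\|(\Sigma_J)^{-1}\|\le\kappa$. The same argument with $1-\phi$ handles $D_2$. Adding the two parts proves the lemma. ∎

**Lemma C.2.** Let $\Theta$ be admissible on a block $U$, and let $\eta=M^{-O(1)}$. With high probability one can compute a symmetric matrix $R=AB^\top$ with $\|R-\Sigma\|\le\eta$. Row $i$ of each factor has at most $2rN_i(U)$ nonzeros, where $r=\widetilde O(bw)$. The cost is $\widetilde O(dr^2\sum_iN_i(U))$.

*Proof.* We approximate $(\Theta_W)^{-1}$ by a matrix $R^W$ for every block $W$ in the subtree of $U$, from the leaves upward. If $|W|\le r$, invert directly. Otherwise put
$$P=D_1R^{W_1}+D_2R^{W_2},\qquad F=I-P\Theta_W.$$
Draw a fresh standard Gaussian matrix $\Omega$ with $r$ columns. Let $Z$ be a basis of the range of $F\Omega$ with $Z^\top\Theta_WZ=I$, and set
$$R^W=P+ZZ^\top(I-\Theta_WP).$$
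With the projection $\Pi=ZZ^\top\Theta_W$, the error is $(\Theta_W)^{-1}-R^W=(I-\Pi)F(\Theta_W)^{-1}$.

Suppose both children have error at most $\eta'$, and take $r$ at least the rank in Lemma C.1. Then $F=F_0+F_1$, where $F_0=F_0OO^\top$ for a matrix $O$ with $r$ orthonormal columns, and $\|F_1\|\le M^{O(1)}(e^{-a}+\eta')$. Let $J=(O^\top\Omega)^{-1}O^\top$. Since $F_0\Omega J=F_0$ and $(I-\Pi)F\Omega=0$,
$$(I-\Pi)F=(I-\Pi)F_1(I-\Omega J).$$
Each row of $O^\top\Omega$ lies at distance $|\mathcal N(0,1)|$ from the span of the others. Hence $\|J\|$, like $\|\Omega\|$, is $M^{O(1)}$ with high probability. Also $\|I-\Pi\|\le\sqrt{11p\kappa}$.

The error at $W$ is therefore at most $M^{O(1)}(e^{-a}+\eta')$, and the error at $U$ is at most $M^{O(H)}e^{-a}$. It suffices to take $a=O(H\log M)$, which gives $r=\widetilde O(bw)$.

Unrolling the recursion writes $R^U$ as a sum of terms of rank at most $r$, with at most one supported on each block. Symmetrizing doubles their number. The work at $W$ is $O(dr^2\sum_iN_i(W))$, and summing over levels gives the stated cost. ∎

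### C.2 Refinement

The *gap* of a matrix on $U$ is its objective value minus that of $\widehat\Theta^U$.

**Lemma C.3.** Let $\Theta$ be admissible on a block $U$ with gap at most $g_0$, where $1\le g_0\le M^{O(1)}$. Let $\varepsilon_0=M^{-O(1)}$. With high probability one can compute an admissible matrix with gap at most $\varepsilon_0$ in $\widetilde O(g_0\,d\kappa^2r^2\sum_iN_i(U)^2)$ operations.

*Proof.* We describe a round that preserves admissibility and changes the gap from $g$ to
$$g'\le g-\min\{g,1\}/64+\varepsilon_0/128.\tag{12}$$
Then $O(g_0+\log(1/\varepsilon_0))$ rounds suffice. Each round starts by computing $R$ from Lemma C.2, with $\eta\le1/(2\kappa)$ a sufficiently small inverse power of $M$.

*Case 1: $\max_iR_{ii}>5$.* Let $i$ attain the maximum. Then $\Sigma_{ii}\ge4$ and $\max_j\Sigma_{jj}\le2\Sigma_{ii}$, so (7) gives $\Theta_{ii}\le1+2db$. Add $1/2$ to $\Theta_{ii}$. The matrix stays in $\mathcal K$ and no variance increases. The objective falls by $\log(1+\Sigma_{ii}/2)-1/2>1/2$, so (12) holds.

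*Case 2: $\max_iR_{ii}\le5$.* Now every $\Sigma_{ii}\le11/2$. On $\mathcal K-\Theta$ consider
$$q(\Delta)=\ell_\Theta(\Delta)+\|\Delta\|_\Theta^2.$$
Let $\Delta^\star=\widehat\Theta^U-\Theta$, $\rho=\|\Delta^\star\|_\Theta$ and $t=1/(4+4\rho)$. By (9), $\ell_\Theta(\Delta^\star)\le-g-2t\rho^2$. Convexity of $\ell_\Theta$ gives
$$q(t\Delta^\star)\le-tg-t^2\rho^2\le-\min\{g,1\}/64,$$
because $t\ge1/8$ if $\rho\le1$, and $t\rho\ge1/8$ otherwise.

Below we compute $\Delta$ and $\nu$ with
$$q(\Delta)\le\min q+\varepsilon_0/128,\qquad\|\Delta\|_\Theta\le\nu\le\|\Delta\|_\Theta+1/4.\tag{13}$$
Move to $\Theta+s\Delta$, where $s=\min\{1,1/(2\nu)\}$. Since $\|s\Delta\|_\Theta\le1/2$, the new matrix dominates $\Theta/2$ and is admissible. By (9),
$$g'-g\le q(s\Delta)\le s\,q(\Delta)-(1-s)\,s\|\Delta\|_\Theta^2.$$
If $s<1$, then $\nu>1/2$ and $\|\Delta\|_\Theta\ge\nu/2$, so $s\|\Delta\|_\Theta^2\ge1/16$. In either case $g'-g\le\max\{q(\Delta),-1/16\}$, which proves (12).

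*Computing $\Delta$.* Define $\tilde q$ by replacing $\Sigma$ with $R$ in $q$. Its quadratic part is $Q(\Delta)=\operatorname{tr}(R\Delta R\Delta)$. On $\mathcal K-\Theta$ we have $\|\Delta\|\le2\kappa$. For small enough $\eta$, both $|\tilde q-q|$ and $|Q-\|\cdot\|_\Theta^2|$ are therefore at most $\varepsilon_0/512$.

A coordinate is a diagonal entry or the symmetric pair on an edge. Let $n_U$ be their number. Starting from $\Delta=0$, repeatedly minimize $\tilde q$ along a uniformly random coordinate. Each such problem is piecewise quadratic in one variable.

Let $\Delta^\circ$ minimize $\tilde q$, and split $\Delta^\circ-\Delta=\sum_eY_e$ into coordinates. Since $\tilde q-Q$ is separable and convex, for $\tau\in[0,1]$,
$$\sum_e\big[\tilde q(\Delta+\tau Y_e)-\tilde q(\Delta)\big]\le\tau\big[\tilde q(\Delta^\circ)-\tilde q(\Delta)-Q(\Delta^\circ-\Delta)\big]+\tau^2\sum_eQ(Y_e).$$
From $R_{ii}\le12$ and $R\succeq I/(2\kappa)$ we get
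$$\sum_eQ(Y_e)\le288\,\|\Delta^\circ-\Delta\|_F^2\le1152\,\kappa^2\,Q(\Delta^\circ-\Delta).$$
Taking $\tau=1/(1152\kappa^2)$ shows that each step contracts the expected excess of $\tilde q$ by the factor $1-\tau/n_U$. The initial excess is $M^{O(1)}$. By Markov's inequality, $O(n_U\kappa^2\log M)$ steps reduce it to $\varepsilon_0/256$ with high probability. With $\nu=(Q(\Delta)+1/32)^{1/2}$, this gives (13).

*Cost.* Maintain $C=B^\top\Delta B$ in a search tree, so that $R\Delta R=ACA^\top$. Evaluating entry $(i,j)$ of this matrix, or updating $C$ after a change at $(i,j)$, costs $\widetilde O(r^2N_i(U)N_j(U))$. Summed over all coordinates, this is $\widetilde O(dr^2\sum_iN_i(U)^2)$. By a Chernoff bound, each coordinate is drawn $\widetilde O(\kappa^2)$ times with high probability. One further pass computes $Q(\Delta)$. Multiplying by the number of rounds proves the lemma. ∎

### C.3 Completing the Proof

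Let $\varepsilon_0\le\varepsilon$ be a sufficiently small inverse power of $M$. We compute an admissible matrix with gap at most $\varepsilon_0$ at every block. At a leaf, the scalar $1$ is exact.

At an internal block $U$, combine the two computed matrices using the weights (4). The result lies in $\mathcal K$ by convexity and is admissible by (8).

Compare it with the combination of the exact solutions. By (10), it dominates $1-2\sqrt{\varepsilon_0}$ times that matrix, and their entries differ by at most $2\kappa\sqrt{\varepsilon_0}$. Its objective is therefore larger by at most $4p\sqrt{\varepsilon_0}+6p^2\kappa\sqrt{\varepsilon_0}\le1$. Theorem 3.2, applied on $U$, bounds its gap by
$$g_0=8b\,\mathcal D(\phi_U)+1=\widetilde O(bw).$$
Lemma C.3 now reduces the gap to $\varepsilon_0$.

Subtrees rooted at the same depth are disjoint, so $\sum_UN_i(U)^2\le(H+1)N_i^2$. By Proposition 3.1, the total cost is
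$$\widetilde O\Big(bw\cdot d\kappa^2r^2\sum_iN_i^2\Big)=\widetilde O(p\,d^3w^3b^5).$$
There are $M^{O(1)}$ randomized calls, so a union bound gives success probability at least $1-1/p$. Setting $b=1/\delta$ and applying (10) at the root completes the proof. ∎

## D Extension to the Graphical Lasso

**Theorem D.1.** Let $S$ be a correlation matrix and $G$ a given graph. Minimize the objective of (1) over positive definite matrices supported on $G$, without sign constraints. Suppose a minimizer exists and its off-diagonal entries have magnitude at most a given $b\ge1$. Then, with probability at least $1-1/p$, a feasible matrix meeting both error bounds of Theorem 3.3 can be computed in
$$p\,d^3w^3b^5\log^{O(1)}(pb/\varepsilon)$$
operations.

*Proof.* At the minimizer $\Sigma_{ii}=1$, so $|\Sigma_{ij}-S_{ij}|\le2$. Stationarity forces $\Theta_{ij}=0$ whenever $\Lambda_{ij}>2$. Take $I_{ij}=\{0\}$ for those pairs and for non-edges, and $I_{ij}=[-b,b]$ otherwise. The minimizer is unchanged, and (5) satisfies (P). Everything after Lemma A.1 used only (P). ∎

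Taking $\Lambda=0$ gives the same running time for ordinary maximum likelihood estimation of a Gaussian Markov random field on $G$.
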